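# How Much Is a Noisy Image Worth If Nobody Says How Noisy It Is? Data Scaling Laws for Blind Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing minimax rates for learning a mixture from samples of varying quality assume that each sample is annotated with its noise level. We determine the minimax rate when none is. For mixtures with $k\ge2$ components, in every dimension $d\ge2$ and for every distribution of noise levels in $[1,\infty)$, our upper and lower bounds match with no logarithmic gap. The answer has a critical dimension. If $d\ge 4k-1$, annotations improve the error by at most a constant factor. The same guarantee then holds when each sample is corrupted by its own unknown isotropic noise, Gaussian or not. If $d\le 4k-2$, the value of annotations is unbounded. If $2\le d<4k-2$, noisy samples can even have a negative price: adding them can make the best possible estimator polynomially worse. On the line, the rate becomes logarithmic. Our estimator removes the unknown noise by comparing the dataset with a rotated copy of itself.

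## 1 Introduction

Training sets mix samples of very different quality. Daras, Cherapanamjeri and Daskalakis (2024) asked what the poor samples are worth. They answered in a model where a distribution with $k$ atoms is observed through Gaussian noise of levels $\sigma_1,\dots,\sigma_n\ge1$. Up to factors depending on $k$, the best Wasserstein error is
$$\Big(\frac{d}{\sum_i\sigma_i^{-4}}\Big)^{1/4}+\Big(\sum_i\sigma_i^{-(4k-2)}\Big)^{-1/(4k-2)}. \tag{1}$$
For fine estimation, a sample of level $\sigma$ is thus worth $\sigma^{-(4k-2)}$ samples of level one.

Their estimator uses each $\sigma_i$ twice, once to weight the sample and once to remove the bias caused by its noise. Scraped data come with no such annotation, and unknown corruption is the first limitation those authors list. Plugging in estimates does not settle the matter. One sample determines its noise level only to relative accuracy about $d^{-1/2}$, however large $n$ is, whereas (1) requires a bias that vanishes with $n$. There is also a problem of confounding, since a slightly wider mixture looks like slightly stronger noise.

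We solve this *blind* problem. For every $d\ge2$, the optimal error is obtained from (1) by replacing the second sum with
$$N_\star=\sum_i \sigma_i^{-(4k-2)}\cdot\frac{\#\{j:\sigma_j\le\sigma_i\}}{\sum_j\min(1,\sigma_i/\sigma_j)^d}. \tag{2}$$
The new factor measures *purity*. Among the samples that land within distance about $\sigma_i$ of the atoms, it is roughly the fraction that are at least as good as sample $i$. The others are noisier samples that landed there by chance.

| Dimension | Cost of not knowing the noise |
|---|---|
| $d=1$ | The error is $\Omega(1/\sqrt{\log n})$, even with all levels in $[1,2]$. |
| $2\le d<4k-2$ | It can be a power of the noise level, and prices can be negative. |
| $d=4k-2$ | It is unbounded, but at most logarithmic in the largest level. |
| $d\ge4k-1$ | It is a constant factor, and the noise need not be Gaussian. |

**Our contributions** are the following.

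- We give one estimator that attains (2) for all noise levels simultaneously (Theorem 4.2).
- We prove a matching lower bound for every distribution of noise levels, even if that distribution is known (Theorem 4.3).
- For $d\ge4k-1$, we recover (1) assuming only that the noise is isotropic (Theorem 4.4). No smaller dimension suffices (Corollary 5.2).
- We show that blind learning on the line needs exponentially many samples (Theorem 4.5).

## 2 Background and Related Work

### 2.1 Mixtures with known noise

With a single noise level, the rate $n^{-1/(4k-2)}$ is due to Heinrich and Kahn (2018) and Wu and Yang (2020). Doss et al. (2023) found the dependence on the dimension, and Daras et al. (2024) treated known, unequal levels. We keep their plan of reducing the dimension first and comparing $2k-1$ moments afterwards. An unknown common variance or covariance is studied by Wu and Yang (2020) and Bui (2026). In our problem the number of unknown noise parameters grows with $n$.

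### 2.2 Learning under unknown noise

The case $k=1$ is heteroskedastic mean estimation (Chierichetti et al., 2014; Liang and Yuan, 2020; Diakonikolas et al., 2025). Compton and Valiant (2024) showed that the known-variance error can nearly be matched once $d\ge2$. On the line, Compton and Valiant (2025) and Han, Shetty and Shkrob (2026) attain the two-point testing bound for each distribution of levels, up to logarithms. For $k=1$ the target is a center of symmetry, which isotropic noise cannot move. For $k\ge2$ the noise can imitate the target, and we know of no earlier rates with unknown per-sample levels.

Our method has three precedents. Hunter, Wang and Hettmansperger (2007) fit mixtures of an unknown symmetric law on the line by convolving the data with a reflected candidate and testing for symmetry. We replace their reflection by a rotation of order $2k$. Gassiat, Le Corff and Lehéricy (2022) eliminate unknown noise with independent blocks by cross-multiplying characteristic functions. Hundrieser et al. (2025) use complex moments to recover planar atomic measures under a known kernel.

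In diffusion modeling, Daras et al. (2025) assign noise levels to low-quality images with a classifier. Kadkhodaie et al. (2026) study denoisers that are not told the noise level of their input.

## 3 Method

**Problem setting.** Fix $k\ge2$ and $R\ge1$, and write $r=2k-1$ throughout. Let $\mathcal G$ be the set of distributions with at most $k$ atoms in the ball $B_R\subset\mathbb R^d$. We observe
$$X_i=U_i+Y_i,\qquad U_i\sim\mathcal D\in\mathcal G,\qquad i=1,\dots,n.$$
All the $U_i$ and $Y_i$ are independent. Each $Y_i$ is *isotropic*, meaning that its law is rotation invariant. These laws are unknown and may differ. The *pooled noise* is the measure $F=\sum_i\mathrm{Law}(Y_i)$.

**Estimation algorithm.** Let $d\ge2$. A *complex coordinate* is a map $z(x)=\langle u,x\rangle+\mathrm i\langle v,x\rangle$ with $u,v$ orthonormal. Let $O_z$ rotate the plane of $u,v$ by the angle $\pi/k$ and fix its complement. Then $z(O_zx)=\omega z(x)$, where $\omega=e^{\mathrm i\pi/k}$.

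A *test function* is $\psi=z^\ell w$, where $1\le\ell\le r$, $w$ is radial, and $\psi$ and its derivatives are bounded. For a candidate $\mathcal D'\in\mathcal G$, define
$$T_\psi(\mathcal D')=\sum_i\int\big[\psi(X_i+O_zy)-\psi(O_zX_i+y)\big]\,\mathcal D'(dy).$$

> **Algorithm 1 (rotate and compare).** Given the data and a family $\Psi$ of test functions, return a minimizer $\widehat{\mathcal D}\in\mathcal G$ of $\sup_{\psi\in\Psi}|T_\psi(\mathcal D')|$.

For our families the objective is continuous on the compact set $\mathcal G$, so a minimizer exists. Write $O_z\mathcal D$ for the pushforward, and put
$$\nu_z=\mathcal D*O_z\mathcal D'-O_z\mathcal D*\mathcal D',$$
$$\mathrm{dev}(\Psi)=\sup_{\psi\in\Psi}\,\sup_{y\in B_R}\Big|\sum_i\big[\psi(X_i+y)-\mathbb E\psi(X_i+y)\big]\Big|.$$

**Lemma 3.1.** *The mean of $T_\psi(\mathcal D')$ is $\bar T_\psi(\mathcal D')=\int(\psi*F)\,d\nu_z$. The output of Algorithm 1 satisfies $\sup_{\psi\in\Psi}|\bar T_\psi(\widehat{\mathcal D})|\le4\,\mathrm{dev}(\Psi)$.*

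*Proof.* The first claim holds because $F$ is symmetric and $O_zF=F$. In particular $\bar T_\psi(\mathcal D)=0$. Since $\psi(O_zx+y)=\omega^\ell\psi(x+O_z^{-1}y)$, we have $|T_\psi-\bar T_\psi|\le2\,\mathrm{dev}(\Psi)$ at every candidate. Now compare the objective at $\widehat{\mathcal D}$ and at $\mathcal D$. ∎

**Method discussion.** The statistic is exactly centered at the truth for every radial $w$ and every isotropic noise. We can therefore use $w$ to discount samples that look noisy without introducing bias. What remains is to choose $w$ so that wrong candidates are detected as efficiently as possible.

## 4 Theoretical Results

### 4.1 Setting

**Definition 4.1 (blind Gaussian model).** The noise is $Y_i=\sigma_iG_i$ with $G_i\sim\mathcal N(0,I)$. The levels $\sigma_i\ge1$ are hidden. They are either deterministic, or random and independent of each other and of everything else. The *profile* is $Q=\sum_i\mathrm{Law}(\sigma_i)$. Define
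$$q(\rho)=Q([1,\rho]),\qquad b(\rho)=\int\min(1,\rho/s)^d\,Q(ds),$$
$$N_j=\int s^{-2j}\,Q(ds),\qquad N_\star=\int s^{-2r}\,\frac{q(s)}{b(s)}\,Q(ds),$$
$$\varepsilon(Q)=\min\Big\{1,\ (d/N_2)^{1/4}+N_\star^{-1/(2r)}\Big\}.$$

For deterministic levels, $N_\star$ is the sum (2). Since $q\le b$, we always have $N_\star\le N_r\le N_2$.

### 4.2 Main theoretical results and discussion

In the next four theorems, the constants $c,C>0$ depend only on $k$ and $R$.

**Theorem 4.2 (Upper bound).** *Let $d\ge2$. There is an estimator, given only the data, $k$ and $R$, such that in every blind Gaussian model and for every $\mathcal D\in\mathcal G$,*
$$W_1(\mathcal D,\widehat{\mathcal D})\le C\,\varepsilon(Q)$$
*with probability at least $0.9$.*

**Theorem 4.3 (Lower bound).** *Let $Q$ be any measure of mass $n$ on $[1,\infty)$, and let the levels be i.i.d. with law $Q/n$. For every estimator, even one that knows $Q$, some $\mathcal D\in\mathcal G$ has*
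$$W_1(\mathcal D,\widehat{\mathcal D})\ge c\,\varepsilon(Q)$$
*with probability at least $1/4$.*

**Discussion.** The bounds agree for each individual profile. For $d\ge2$, knowing the distribution of quality is therefore worth at most a constant factor. The whole cost of blindness comes from not knowing which sample has which level. Above the critical dimension that cost disappears, and so does the need for a noise model.

**Theorem 4.4 (Arbitrary isotropic noise).** *Let $d\ge4k-1$. There is an estimator, given only the data, $k$ and $R$, with the following guarantee. For any $\mathcal D\in\mathcal G$ and any isotropic noises, with probability at least $0.9$,*
$$W_1(\mathcal D,\widehat{\mathcal D})\le C\Big[(d/N_2^\circ)^{1/4}+(N_r^\circ)^{-1/(2r)}\Big],\qquad N_j^\circ=\sum_i\mathbb E\big(1+|Y_i|^2/d\big)^{-j}.$$

The noise needs no density and no moments. For Gaussian noise, Jensen's inequality gives $N_j^\circ\ge2^{-j}N_j$. So Theorem 4.4 attains the annotated rate (1), and it implies Theorem 4.2 for $d>2r$.

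On the line there are no rotations to use, and no other method can replace them.

**Theorem 4.5 (One dimension).** *Let $d=1$ and $n\ge2$. For every blind estimator there are levels $\sigma_1,\dots,\sigma_n\in[1,2]$ and a distribution $\mathcal D\in\mathcal G$ with at most two atoms such that $W_1(\mathcal D,\widehat{\mathcal D})\ge c/\sqrt{\log n}$ with probability at least $1/4$.*

For levels in $[1,2]$ and $d=2$, we have $N_\star\asymp n$. Observing one more coordinate of pure noise thus improves the error from logarithmic to $n^{-1/(4k-2)}$.

We next prove Theorem 4.4 in fixed dimension. Appendix B makes its constant independent of $d$. Appendix C proves Theorem 4.2 for $2\le d\le2r$, and Appendix D proves the lower bounds. Constants in lemmas and propositions may also depend on $d$. We apply them only with $d<48k$.

### 4.3 Proof: fixed dimension above the threshold

For $\mathcal D,\mathcal D'\in\mathcal G$, define
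$$H(\mathcal D,\mathcal D')=\sup_z\max_{1\le\ell\le r}\Big|\int z^\ell\,d\nu_z\Big|.$$
The following lemma is proved in Appendix A.

**Lemma 4.6.**

*(a) If $d\ge2$, then $W_1(\mathcal D,\mathcal D')^r\lesssim H(\mathcal D,\mathcal D')$.*

*(b) If $d\ge2k+2$, then $|\int f\,d\nu_z|\lesssim\|f\|_{C^r(B_{2R})}H(\mathcal D,\mathcal D')$ for all $z$ and all smooth $f$.*

To control the supremum over shifts in $\mathrm{dev}(\Psi)$, we use the Sobolev inequality
$$\sup_{B_R}|f|\lesssim\sum_{|\gamma|\le d}\int_{B_R}|\partial^\gamma f|. \tag{3}$$

**Proposition 4.7.** *Let $d>2r$. Let $\Psi$ consist of all the functions $z^\ell(A^2+|x|^2)^{-r}$, where $A\ge2R$ is a sufficiently large constant. Under any isotropic noises, Algorithm 1 has $W_1(\mathcal D,\widehat{\mathcal D})\lesssim(N_r^\circ)^{-1/(2r)}$ with probability at least $0.99$.*

*Proof.* Put $S=\int(A^2+|y|^2)^{-r}F(dy)$. Until we fix $A$, constants do not depend on it. By scaling, each $\psi\in\Psi$ satisfies
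$$|\partial^\gamma\psi(x)|\le C_\gamma(A^2+|x|^2)^{(\ell-|\gamma|)/2-r}. \tag{4}$$
Also $A^2+|x+y|^2\asymp A^2+|y|^2$ whenever $|x|\le2R$.

*Smoothing preserves the leading monomial.* Let $g=\psi*F$. Rotating the plane of $z$ by any angle $\theta$ multiplies $g$ by $e^{\mathrm i\ell\theta}$. Among the monomials of degree at most $\ell$ in $z$, $\bar z$ and the remaining coordinates, only $z^\ell$ transforms in this way. Hence the degree-$\ell$ Taylor polynomial of $g$ at zero is $\lambda z^\ell$ for some $\lambda$.

By (4), the derivatives of $g$ of orders $\ell+1,\dots,r+1$ are $O(S/A)$ on $B_{2R}$. Taylor's theorem gives
$$\|g-\lambda z^\ell\|_{C^r(B_{2R})}\lesssim S/A. \tag{5}$$

*Its coefficient is large.* Write $(a)_j=a(a+1)\cdots(a+j-1)$. Leibniz's rule for the Wirtinger derivative gives
$$\lambda=\frac{\partial_z^\ell g(0)}{\ell!}=\int\sum_{j=0}^\ell\binom\ell j\frac{(-1)^j(r)_j}{j!}\,\frac{|z(y)|^{2j}}{(A^2+|y|^2)^{r+j}}\,F(dy).$$
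The average of $|z(y)|^{2j}$ over a centered sphere is $|y|^{2j}j!/(d/2)_j$. Because $d>2r$, there is a random variable $B\sim\mathrm{Beta}(r,d/2-r)$, and its moments are $\mathbb EB^j=(r)_j/(d/2)_j$. Therefore
$$\lambda=\int\mathbb E\Big(1-\frac{B|y|^2}{A^2+|y|^2}\Big)^{\ell}\frac{F(dy)}{(A^2+|y|^2)^r}\ \ge\ S\cdot\mathbb E(1-B)^r\ \gtrsim\ S. \tag{6}$$

Since $d\ge4k-1\ge2k+2$, Lemma 4.6(b) applies. Together with (5) and (6), it gives
$$\sup_{\psi\in\Psi}|\bar T_\psi(\mathcal D')|\ge(c-C/A)\,S\,H(\mathcal D,\mathcal D').$$
Fix $A$ so that $C/A\le c/2$.

*The fluctuations are small.* Every $\psi\in\Psi$ is a combination, with bounded coefficients, of the finitely many functions $x^\beta(A^2+|x|^2)^{-r}$ with $|\beta|\le r$. For $y\in B_R$, these functions and their derivatives at $X_i+y$ are $O((A^2+|Y_i|^2)^{-r/2})$. The corresponding sums over $i$ have variance $O(S)$. So (3) gives $\mathbb E\,\mathrm{dev}(\Psi)\lesssim\sqrt S$.

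By Lemma 3.1 and Markov's inequality, $H(\mathcal D,\widehat{\mathcal D})\lesssim S^{-1/2}$ with probability $0.99$. Since $S\asymp N_r^\circ$, Lemma 4.6(a) completes the proof. ∎

## 5 How Much Is an Unannotated Image Worth?

We first rewrite $N_\star$ as a sum over scales.

**Lemma 5.1.** *Let $\mathcal R=\{\rho_0a^l:l\ge0\}$ with $\rho_0\ge1$ and $a>1$. With constants that also depend on $\rho_0$ and $a$,*
$$N_\star\asymp\sum_{\rho\in\mathcal R}\rho^{-2r}\,\frac{q(\rho)^2}{b(\rho)}.$$

*Proof.* Put $g(s)=s^{-2r}/b(s)$. For $t\ge1$ we have $b(s)\le b(ts)\le t^db(s)$. Hence $\sum_{\rho\in\mathcal R,\,\rho\ge s}g(\rho)\asymp g(s)$ for all $s\ge1$. Expanding $q(\rho)^2$ as a double integral shows that the displayed sum is comparable to $\iint g(\max(s,s'))\,Q(ds)Q(ds')$. This integral lies between $N_\star$ and $2N_\star$. ∎

Let $\varepsilon_{\rm ann}(Q)$ be the annotated rate (1), that is, $\varepsilon(Q)$ with $N_r$ in place of $N_\star$.

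**Corollary 5.2 (Critical dimension).** *For $d\ge2$, the ratio $\varepsilon(Q)/\varepsilon_{\rm ann}(Q)$ is bounded over all profiles if and only if $d\ge4k-1$. In that case $N_\star\ge c_kN_r$.*

*Proof.* Sum over $\rho=1,2,4,\dots$, and note that $N_r\asymp\sum_\rho\rho^{-2r}q(\rho)$. Cauchy–Schwarz and Lemma 5.1 give
$$N_r^2\lesssim N_\star\int\sum_\rho\rho^{-2r}\min(1,\rho/s)^d\,Q(ds).$$
For $d=2r+1$ the inner sum is $O(s^{-2r})$, so $N_\star\ge c_kN_r$. Since $N_\star$ is nondecreasing in $d$, the same constant works for all larger $d$.

For $d\le2r$, the two rates are comparable to $\min(1,N_\star^{-1/(2r)})$ and $\min(1,N_r^{-1/(2r)})$.

If $d=2r$, the inner sum is $O(s^{-2r}\log 2s)$. So $N_r/N_\star$ is at most logarithmic in the largest level. To see that the ratio of rates is unbounded, take $Q=\sum_{l=0}^{L-1}2^{ld}\delta_{2^l}$. Then $N_r=L$. Also $q(2^l)\le2\cdot2^{ld}$ and $b(2^l)\ge(L-l)2^{ld}$, so $N_\star\le2(1+\log L)$.

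The case $d<2r$ follows from the next example. ∎

**Negative prices.** Consider $n_0$ clean samples of level $1$ and $m$ noisy samples of level $\sigma>1$. The profile is $Q=n_0\delta_1+m\delta_\sigma$, and
$$\boxed{\,N_\star=\frac{n_0^2}{n_0+m\sigma^{-d}}+\frac{m}{\sigma^{4k-2}}\,}$$
Each noisy sample contributes $\sigma^{-(4k-2)}$ in information. It also lands among the clean samples with probability about $\sigma^{-d}$ and dilutes them.

For $2\le d<4k-2$ and large $\sigma$, dilution acts first. The effective sample size starts to fall at $m\asymp n_0\sigma^d$. It reaches $n_0\sigma^{-(r-d/2)}$ at $m\asymp n_0\sigma^{r+d/2}$, and it returns to $n_0$ only at $m\asymp n_0\sigma^{2r}$. Suppose $n_0\ge\sigma^{r-d/2}$. At the bottom of this dip, Theorems 4.2 and 4.3 show that the noisy data multiply the optimal error by order
$$\sigma^{(4k-2-d)/(8k-4)}.$$
No filter applied to the pooled data can undo this loss. For $d\ge4k-1$ there is no such dip.

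## 6 Limitations and Future Work

We do not track the dependence of constants on $k$ or $R$, and we work at constant confidence. Algorithm 1 searches over $O(k^2)$ parameters after dimension reduction, but we have not analyzed its running time.

Our upper bounds allow deterministic levels. Theorem 4.3 draws the levels independently, so it does not cover a learner who is told their exact multiset. The rate for $d=1$ is bounded only from below. Anisotropic noise, noise that depends on the image, and non-atomic targets remain open.

## Appendix A. Proof of Lemma 4.6

**Removing the rotation.** Fix $z$. For a compactly supported distribution $\mu$, define cumulants by $\log\int e^{tz}d\mu=\sum_\ell\kappa_\ell(\mu)t^\ell/\ell!$ near $t=0$. Cumulants add under convolution, and $\kappa_\ell(O_z\mu)=\omega^\ell\kappa_\ell(\mu)$. Therefore
$$\kappa_\ell(\mathcal D*O_z\mathcal D')-\kappa_\ell(O_z\mathcal D*\mathcal D')=(1-\omega^\ell)\big(\kappa_\ell(\mathcal D)-\kappa_\ell(\mathcal D')\big).$$
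Here $\omega^\ell\ne1$ for $1\le\ell\le r$. The first $r$ moments and the first $r$ cumulants are polynomial functions of each other, so these maps are Lipschitz on bounded sets. Writing $H=H(\mathcal D,\mathcal D')$, we obtain
$$\max_{\ell\le r}\Big|\int z^\ell\,d(\mathcal D-\mathcal D')\Big|\lesssim H\qquad\text{for every }z. \tag{7}$$

**Part (a).** This is a planar version of the moment comparison of Wu and Yang (2020), combined with the projection argument of Doss et al. (2023).

By a union bound, some unit vector $u$ satisfies $|\langle u,x-x'\rangle|\gtrsim|x-x'|$ for all atoms $x$ of $\mathcal D$ and $x'$ of $\mathcal D'$. Complete $u$ to a complex coordinate $z$. Let $\mu,\mu'$ be the images of $\mathcal D,\mathcal D'$ in $\mathbb C$. Every coupling of the images lifts, so $W_1(\mathcal D,\mathcal D')\lesssim W_1(\mu,\mu')$.

Let $z_0,\dots,z_m$, with $m\le r$, be the points of the joint support of $\mu$ and $\mu'$. Take a minimum spanning tree on them. Deleting an edge of length $g$ splits the points into a set $E$ and its complement, at distance exactly $g$. Put $\eta=|(\mu-\mu')(E)|\le1$. Transporting mass along the tree bounds $W_1(\mu,\mu')$ by the sum of $g\eta$ over the edges.

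Let $\Omega$ be the union of the discs of radius $g/3$ about the points of $E$. Its boundary has length $O(g)$ and lies at distance at least $g/3$ from every $z_j$. The divided differences of the indicator of $E$ are therefore
$$\mathbf 1_E[z_0,\dots,z_j]=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{d\zeta}{(\zeta-z_0)\cdots(\zeta-z_j)}=O(g^{-j}).$$
Since $g\le2R$, the Newton interpolant of $\mathbf 1_E$ has coefficients $O(g^{-r})$. Its degree is at most $r$, so (7) gives $\eta\lesssim Hg^{-r}$. Thus $g\eta\le g\eta^{1/r}\lesssim H^{1/r}$, which proves (a).

**Part (b).** Given a unit vector $u$, choose a unit $v$ orthogonal to $u$ and to all atoms of $\mathcal D$ and $\mathcal D'$. This is possible because $d\ge2k+2$. Then $z=\langle u,\cdot\rangle$ on both supports. Powers of linear forms span the polynomials, so (7) shows that every moment of $\mathcal D-\mathcal D'$ of degree at most $r$ is $O(H)$.

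We use a standard fact in the spirit of Kergin interpolation. Any $\varphi\in C^m(B_R)$ agrees at any $m+1$ points of $B_R$ with a polynomial of degree at most $m$ whose coefficients are $O(\|\varphi\|_{C^m})$. To see this, let $x_0$ be the first point and write
$$\varphi(x)=\varphi(x_0)+\sum_j(x-x_0)_j\int_0^1\partial_j\varphi\big(x_0+t(x-x_0)\big)\,dt.$$
Then interpolate each integral at the remaining points, by induction.

With $m=r$, this gives $|\int\varphi\,d(\mathcal D-\mathcal D')|\lesssim\|\varphi\|_{C^r(B_R)}H$. Apply the bound to
$$\varphi(x)=\int\big[f(x+O_zy)-f(O_zx+y)\big]\,\mathcal D'(dy).$$
This function satisfies $\int\varphi\,d\mathcal D=\int f\,d\nu_z$ and $\int\varphi\,d\mathcal D'=0$. ∎

## Appendix B. High-dimensional Upper Bound: Proof of Theorem 4.4

Proposition 4.7 covers $d<48k$, so let $d\ge48k$. Constants in this appendix depend only on $k$ and $R$. Since $W_1\le2R$ on $\mathcal G$, we may assume that $N_2^\circ/d$ and $N_r^\circ$ exceed a large constant.

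Split the sample into two groups by fair coins, and put $s_i^2=1+|Y_i|^2/d$. By Chebyshev's inequality, with probability $0.99$,
$$S:=\sum_{\text{group 1}}s_i^{-4}\ge N_2^\circ/4\ge d,\qquad \sum_{\text{group 2}}s_i^{-2r}\ge N_r^\circ/4. \tag{8}$$
Condition on the coins and on the radii $|Y_i|$, and assume (8). Each $Y_i$ is now uniform on a sphere.

### B.1 Reduction to low dimensions

This step uses group 1. Divide the coordinates into two blocks, $x=(x^a,x^b)$, of sizes $d_a,d_b\ge d/3$. We use one block to weight the other:
$$\alpha_i=(1+|X_i^b|^2/d)^{-2},\qquad M=\sum_i\alpha_iX_i^a(X_i^a)^\top .$$
Let $P_a$ project onto the top $k$ eigenvectors of $M$.

Write $|Y_i^b|^2=B_i|Y_i|^2$, where $B_i\sim\mathrm{Beta}(d_b/2,d_a/2)$. Since $|U_i|\le R$,
$$s_i^{-4}\lesssim\alpha_i\lesssim s_i^{-4}B_i^{-2}.$$
For integers $1\le m\le d/12$,
$$\mathbb EB_i^{-m}=\prod_{j=1}^m\frac{d/2-j}{d_b/2-j}\le6^m.$$

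Put $t_i=\alpha_is_i^2$ and $p=\lfloor d/24\rfloor\ge2$. The last two displays give $\mathbb E\sum t_i^2\lesssim S$ and $\mathbb E\sum t_i^p\le C^pS$. Hence, with probability $0.99$,
$$\sum_it_i^2\lesssim S,\qquad\max_it_i\lesssim S^{1/p}=d^{1/p}(S/d)^{1/p}\lesssim\sqrt{S/d}. \tag{9}$$

Condition further on all $U_i$ and $Y_i^b$. This fixes the weights. The $Y_i^a$ remain independent and uniform on spheres. Each has covariance proportional to the identity and sub-Gaussian norm $O(s_i)$ (Vershynin, 2018, Theorem 3.4.6). Thus
$$M=M_0+\tau I+\Xi,\qquad M_0=\sum_i\alpha_iU_i^a(U_i^a)^\top,$$
where $\tau$ is a scalar and $\Xi$ is centered.

For a unit vector $v$, the quantity $v^\top\Xi v$ is a sum of independent centered variables with sub-exponential norms $O(t_i)$. Apply Bernstein's inequality on a $1/4$-net of size at most $9^d$, and then use (9). With probability $0.99$,
$$\|\Xi\|\lesssim\Big(d\sum_it_i^2\Big)^{1/2}+d\max_it_i\lesssim\sqrt{dS}.$$
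The unknown $\tau$ does not affect eigenvectors, and $M_0$ has rank at most $k$. By Weyl's inequality, $v^\top M_0v\le2\|\Xi\|$ for every unit $v$ in the kernel of $P_a$.

Write $\mathcal D=\sum_jw_j\delta_{\mu_j}$. The sum $\sum_{i:U_i=\mu_j}s_i^{-4}$ has mean $w_jS$ and variance at most $w_jS$. With probability $0.99$, it is at least $w_jS/2$ for all $j$ with $w_jS\ge400k$. For these $j$ we have $M_0\succeq cw_jS\,\mu_j^a(\mu_j^a)^\top$, and so
$$w_j\,|(I-P_a)\mu_j^a|^2\lesssim\sqrt{d/S}.$$
The same bound holds for the other $j$, because then $w_j\lesssim1/S$.

Exchange the blocks to obtain $P_b$. Let $P$ project onto a subspace of dimension $4k-1$ that contains the ranges of $P_a$ and $P_b$. Then
$$W_1(\mathcal D,P\mathcal D)\le\Big(\sum_jw_j|(I-P)\mu_j|^2\Big)^{1/2}\lesssim(d/N_2^\circ)^{1/4}.$$

### B.2 Estimation in low dimensions

Given the coins and radii, group 2 is independent of $P$. Its projected noises $PY_i$ are isotropic within the subspace. By Jensen's inequality,
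$$\mathbb E\big(1+|PY_i|^2/(4k-1)\big)^{-r}\ge s_i^{-2r}.$$
By (8) and Proposition 4.7, the projected samples yield an estimate of $P\mathcal D$ with error $O((N_r^\circ)^{-1/(2r)})$. The failure probabilities sum to at most $0.08$, and the triangle inequality proves the theorem. ∎

## Appendix C. Low-dimensional Upper Bound: Proof of Theorem 4.2

It remains to treat $2\le d\le2r$. We prove the bound $O(N_\star^{-1/(2r)})$, and may assume that $N_\star$ exceeds a large constant. Formula (6) is no longer available. We instead test at all scales and learn from the data how much to trust each one.

Let $\mathcal R=\{4R\cdot2^l:l\ge0\}$ and $h(x)=(1+|x|)^{-d-1}$. For $\rho\in\mathcal R$, $|y|\le R$ and $G\sim\mathcal N(0,I)$,
$$\mathbb E\,h\big((y+sG)/\rho\big)\asymp\min(1,\rho/s)^d. \tag{10}$$
The upper bound holds because $h$ is bounded and integrable. The lower bound comes from the event $|sG|\le\rho$.

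### C.1 Learning the weights

Split the sample into two groups by fair coins. Let $Q_2$ be the profile of group 2, and let $b_2$ be the corresponding function $b$. Define the nonincreasing function
$$f_2(t)=\int e^{-s^2t^2/2}\,Q_2(ds).$$

Fix a smooth probability density $\eta$ supported on $\{2\le|\xi|\le3\}$, and put $K(x)=\int\cos\langle x,\xi\rangle\,\eta(\xi)\,d\xi$. From group 1, compute
$$\hat a_\rho=\sum_iK(X_i/\rho),\qquad\hat b_\rho=\rho+\sum_ih(X_i/\rho).$$
On the support of $\eta$ we have $\cos\langle U_i,\xi/\rho\rangle\in[1/2,1]$. Taking expectations over the data and the coins gives
$$c\,q(\rho)\le\mathbb E\hat a_\rho\le\mathbb Ef_2(2/\rho).$$

Each of $\hat a_\rho$, $\hat b_\rho$, $f_2(2/\rho)$ and $b_2(\rho)$ is a sum of independent terms with total variance $O(b(\rho))$. This follows from (10), from $K^2\lesssim h$, and from $e^{-2s^2/\rho^2}\lesssim\min(1,\rho/s)^d$.

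Since $\sum_{\rho\in\mathcal R}1/\rho\le1$, Chebyshev's inequality gives an event of probability $0.95$ on which all four quantities are within $C_1\sqrt{\rho\,b(\rho)}$ of their means, for every $\rho$. On this event,
$$\hat b_\rho\asymp\rho+b(\rho),\qquad b_2(\rho)\lesssim\hat b_\rho .$$
For a large constant $C_2$, set $\tilde a_\rho=\big(\hat a_\rho-C_2(\rho\hat b_\rho)^{1/2}\big)_+$. On the same event,
$$\tilde a_\rho\le f_2(2/\rho),\qquad q(\rho)\lesssim\tilde a_\rho+(\rho\hat b_\rho)^{1/2}. \tag{11}$$

Define
$$\alpha_\rho=\rho^{-r}\tilde a_\rho/\hat b_\rho,\qquad\widetilde N=\sum_\rho\alpha_\rho\rho^{-r}\tilde a_\rho=\sum_\rho\alpha_\rho^2\hat b_\rho .$$
Only finitely many weights are nonzero, because $\hat a_\rho\le n$ and $\hat b_\rho\ge\rho$.

We have $q(\rho)^2/b(\rho)\lesssim\tilde a_\rho^2/\hat b_\rho+\rho$. If $b(\rho)\ge\rho$, this follows from (11). Otherwise it follows from $q\le b$. Lemma 5.1 now gives $N_\star\lesssim\widetilde N+1$, and hence
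$$\widetilde N\gtrsim N_\star. \tag{12}$$
From now on, condition on the coins and on group 1, and assume this event.

### C.2 The test functions

For $1\le\ell\le r$, let
$$j_\ell(t)=\sum_{p\ge0}\beta_pt^{2p},\qquad\beta_p=\frac{(-1/4)^p}{p!\,(\ell+d/2)_p}.$$
This is the Fourier transform of the uniform distribution on the unit sphere of $\mathbb R^{d+2\ell}$.

The polynomial $z^\ell$ is harmonic. By Bochner's relation (Stein and Weiss, 1971, Chapter IV), the function $J(x)=z(x)^\ell j_\ell(|x|)$ is a constant multiple of $\int_{S^{d-1}}e^{\mathrm i\langle x,\theta\rangle}z(\theta)^\ell\,d\theta$. Consequently
$$\mathbb EJ\big(t(x+sG)\big)=e^{-s^2t^2/2}J(tx). \tag{13}$$

Fix a smooth function $\chi$ that is positive on $(1,2)$ and zero elsewhere. For integers $p\ge0$, put
$$\psi_p(x)=z(x)^\ell\int\chi(t)\,(t/2)^{2p}\,j_\ell(t|x|)\,dt.$$
The radial factor is the restriction to $\mathbb R^d$ of the Fourier transform of a smooth function supported on an annulus in $\mathbb R^{d+2\ell}$. It is therefore a Schwartz function, and each of its Schwartz seminorms grows at most polynomially in $p$.

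Run Algorithm 1 on group 2, with $\Psi$ consisting of all the functions
$$2^{-p}\sum_{\rho\in I}\alpha_\rho\,\psi_p(\cdot/\rho).$$
Here $z$, $\ell$ and $p$ are arbitrary, and $I$ is any set of consecutive scales in $\mathcal R$.

### C.3 Signal

**Lemma C.1.** *For every $\mathcal D'\in\mathcal G$, we have $\sup_{\psi\in\Psi}|\bar T_\psi(\mathcal D')|\gtrsim\widetilde N\,H(\mathcal D,\mathcal D')$.*

*Proof.* Fix $z$ and $\ell$, and define
$$M_p=\int z^\ell|x|^{2p}\,d\nu_z,\qquad\Gamma(t)=\sum_p\beta_pM_pt^{2p}.$$
It suffices to bound the supremum below by $c\widetilde N|M_0|$, and we may assume $M_0\ne0$. By (13), the mean of the statistic for $\psi_p(\cdot/\rho)$ is
$$e_{p,\rho}=\rho^{-\ell}\int\chi(t)\,(t/2)^{2p}f_2(t/\rho)\,\Gamma(t/\rho)\,dt.$$
The phase of $\Gamma$ may vary between scales. We will combine these means so that $|\Gamma|^2$ appears.

Define
$$m(\rho)=\max_p|\beta_pM_p|(4/\rho)^{2p}\ \ge\ |M_0|,\qquad\theta_p(\rho)=\frac{|\beta_pM_p|(4/\rho)^{2p}}{m(\rho)}\in[0,1].$$
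Let $\zeta_p$ be the phase of $\beta_pM_p$, which does not depend on $\rho$. Then
$$\frac{\Gamma(t/\rho)}{m(\rho)}=\sum_p\zeta_p\,\theta_p(\rho)\,4^{-p}(t/2)^{2p}. \tag{14}$$

*The maximum is attained at a bounded index.* The measure $\nu_z$ has at most $L=2k^2$ atoms, all in $B_{2R}$. So $(M_p)$ obeys a monic linear recurrence of order $L$ with bounded coefficients. This gives $|M_p|\le C^p\max_{j<L}|M_j|$. Since $\rho\ge4$, it follows that $\theta_p(\rho)\le C^p|\beta_p/\beta_L|$ for $p\ge L$. This bound tends to zero. Hence $\theta_p(\rho)=1$ for some $p\le p_0$, where $p_0$ is a constant.

Consider all series $\sum_pu_p(t/4)^{2p}$ with $|u_p|\le1$ for every $p$ and $\max_{p\le p_0}|u_p|=1$. They form a compact subset of $C[1,2]$. By analyticity, this set does not contain the zero function. Therefore (14) implies
$$\int\chi(t)\,|\Gamma(t/\rho)|^2\,dt\gtrsim m(\rho)^2. \tag{15}$$

*Combining the scales.* By (11), $f_2(t/\rho)\ge\tilde a_\rho$ for $1\le t\le2$. Using (14) and then (15),
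$$\begin{aligned}\sum_p4^{-p}\bar\zeta_p\sum_\rho\theta_p(\rho)\,\alpha_\rho e_{p,\rho}&=\sum_\rho\frac{\alpha_\rho\rho^{-\ell}}{m(\rho)}\int\chi(t)f_2(t/\rho)\,|\Gamma(t/\rho)|^2\,dt\\&\gtrsim\sum_\rho\alpha_\rho\rho^{-r}\tilde a_\rho\,m(\rho)\ \ge\ \widetilde N|M_0|.\end{aligned} \tag{16}$$

If $M_p\ne0$, then $1/\theta_p(\rho)$ is a maximum of positive multiples of powers of $\rho$. It is thus convex in $\log\rho$, so each set $\{\rho:\theta_p(\rho)>y\}$ consists of consecutive scales. Integrating over $y\in(0,1)$ gives
$$\Big|\sum_\rho\theta_p(\rho)\,\alpha_\rho e_{p,\rho}\Big|\le2^p\sup_{\psi\in\Psi}|\bar T_\psi(\mathcal D')|.$$
The left side of (16) is therefore at most $2\sup_\psi|\bar T_\psi(\mathcal D')|$. ∎

### C.4 Fluctuations

**Lemma C.2.** $\mathbb E\,\mathrm{dev}(\Psi)\lesssim\widetilde N^{1/2}$.

*Proof.* Expand $z^\ell$ into monomials. For each $p$ this produces a bounded number of real functions $g$ that do not depend on $z$. Each satisfies $g(0)=0$, because $\ell\ge1$. Each also satisfies $|\partial^\gamma g|\le C(1+p)^Ch$ for $|\gamma|\le d$.

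The factors $2^{-p}(1+p)^C$ are summable. So it suffices to treat one $g$, normalized so that $|\partial^\gamma g|\le h$. By (3), we may further fix $y\in B_R$ and $|\gamma|\le d$. Put $g_\rho(x)=\rho^{-|\gamma|}(\partial^\gamma g)((x+y)/\rho)$. We must show that
$$\mathbb E\sup_I\Big|\sum_i\sum_{\rho\in I}\alpha_\rho\big[g_\rho(X_i)-\mathbb Eg_\rho(X_i)\big]\Big|\lesssim\widetilde N^{1/2}. \tag{17}$$

*An envelope.* We have
$$|g_\rho(x)|\lesssim\min\Big(1,\frac{1+|x|}{\rho}\Big)\,h(x/\rho).$$
For $\gamma=0$ this uses $g(0)=0$. For other $\gamma$ it uses the factor $\rho^{-|\gamma|}$.

The sum $\sum_\rho\min(1,(1+|x|)/\rho)^2\,h(x/\rho)$ is bounded, since its terms decay geometrically on both sides of $\rho=1+|x|$. By Cauchy–Schwarz, the envelope $V=\sum_\rho\alpha_\rho|g_\rho|$ satisfies $V(x)^2\lesssim\sum_\rho\alpha_\rho^2h(x/\rho)$. By (10),
$$\sum_i\mathbb EV(X_i)^2\lesssim\sum_\rho\alpha_\rho^2\,b_2(\rho)\lesssim\widetilde N. \tag{18}$$

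*The supremum over intervals.* Write each interval sum as a difference of two initial sums, and split each $g_\rho$ into its positive and negative parts. This reduces (17) to a supremum over an increasing chain $0=\varphi_0\le\varphi_1\le\dots\le V$.

Let $\|\varphi\|^2=\sum_i\varphi(X_i)^2$. For $l\ge l'$,
$$\|\varphi_l-\varphi_{l'}\|^2\le\|\varphi_l\|^2-\|\varphi_{l'}\|^2.$$
The chain is therefore covered by at most $1+\delta^{-2}$ balls of radius $\delta\|V\|$. Symmetrization and Dudley's inequality (Vershynin, 2018, Chapter 8) bound the expected supremum by
$$C\,\mathbb E\|V\|\int_0^1\sqrt{\log(2+\delta^{-2})}\,d\delta.$$
By (18), this is $O(\widetilde N^{1/2})$. ∎

*Proof of Theorem 4.2.* Lemmas 3.1, C.1 and C.2, with Markov's inequality, give $H(\mathcal D,\widehat{\mathcal D})\lesssim\widetilde N^{-1/2}$ with conditional probability $0.95$. Now apply (12) and Lemma 4.6(a). ∎

## Appendix D. Lower Bounds

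### D.1 Proof of Theorem 4.3

The hard mixtures are of the kind used for the annotated problem by Wu and Yang (2020), Doss et al. (2023) and Daras et al. (2024). The new step is the divergence bound (20).

**The fine estimation term.** For $0<\epsilon\le1$, let $\mathcal D$ and $\mathcal D'$ be the positive and negative parts of
$$2^{1-r}\sum_{j=0}^r(-1)^j\binom rj\,\delta_{(j\epsilon/r)e_1}.$$
Both lie in $\mathcal G$, and $W_1(\mathcal D,\mathcal D')\ge\epsilon/r$. Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$. Convolution with $\mathcal D-\mathcal D'$ is an $r$-th finite difference. So for $s\ge1$,
$$\begin{aligned}|(\mathcal D-\mathcal D')*\phi_s(x)|&\lesssim\epsilon^rs^{-r-d}e^{-0.4|x|^2/s^2},\\ \mathcal D*\phi_s(x)&\gtrsim s^{-d}e^{-0.6|x|^2/s^2}.\end{aligned} \tag{19}$$
We claim that the Kullback–Leibler divergence between the two laws of the full sample satisfies
$$\mathrm{KL}\le C_k\,\epsilon^{2r}N_\star. \tag{20}$$

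*Case $d>2r$.* Reveal the levels, which can only increase the divergence. Given its level, a sample is informative only through its first coordinate. Applying (19) in dimension one gives $\mathrm{KL}\le C_k\epsilon^{2r}N_r$. Corollary 5.2 then yields (20).

*Case $d\le2r$.* Let $\Lambda=\int\mathcal D*\phi_s\,Q(ds)$, and define $\Lambda'$ in the same way. The samples are i.i.d. with density $\Lambda/n$ or $\Lambda'/n$. Hence $\mathrm{KL}\le\int(\Lambda-\Lambda')^2/\Lambda$.

For $\rho\in\{1.1^l:l\ge0\}$, put
$$Q_\rho=Q([\rho,1.1\rho)),\qquad b^+_\rho=\int_{[\rho,\infty)}(\rho/s)^d\,Q(ds),$$
and omit the scales with $Q_\rho=0$. By (19), the levels in $[\rho,1.1\rho)$ contribute at most $C\epsilon^r\rho^{-r-d}Q_\rho\,e^{-0.33|x|^2/\rho^2}$ to $|\Lambda-\Lambda'|$. Also $\Lambda(x)\gtrsim\rho^{-d}b_\rho^+e^{-0.6|x|^2/\rho^2}$ for every $\rho$. Therefore
$$\frac{|\Lambda-\Lambda'|}{\sqrt\Lambda}\lesssim\epsilon^r\sum_\rho\frac{\rho^{-r}Q_\rho}{(b_\rho^+)^{1/2}}\,u_\rho,\qquad u_\rho(x)=\rho^{-d/2}e^{-0.03|x|^2/\rho^2}.$$

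For $\rho\le\rho'$ we have $\int u_\rho u_{\rho'}\lesssim(\rho/\rho')^{d/2}$. The Gram matrix of the $u_\rho$ thus has bounded row sums, and
$$\mathrm{KL}\lesssim\epsilon^{2r}\sum_\rho\rho^{-2r}Q_\rho^2/b_\rho^+.$$
Since $Q_\rho\le1.1^db_\rho^+$,
$$\frac{Q_\rho}{b_\rho^+}\lesssim\frac{Q_\rho+Q([1,\rho))}{b_\rho^++Q([1,\rho))}\lesssim\frac{q(1.1\rho)}{b(1.1\rho)}.$$
Together with $Q_\rho\le q(1.1\rho)$ and Lemma 5.1, this proves (20).

Choose $\epsilon=c\min(1,N_\star^{-1/(2r)})$ so that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator therefore errs by at least $\epsilon/(2r)$ with probability at least $1/4$ on one of the two mixtures.

**The dimension term.** If $d$ is bounded by an absolute constant, the previous bound already dominates $c\min(1,(d/N_2)^{1/4})$, because $N_\star\le N_2$.

Otherwise, take $e^{cd}$ unit vectors $u$ whose pairwise inner products are at most $1/2$ in absolute value. The mixtures $\mathcal D_u=\frac12(\delta_{\epsilon u}+\delta_{-\epsilon u})$ are $\epsilon$-separated in $W_1$. For $\epsilon\le1\le s$,
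$$\chi^2(\mathcal D_u*\phi_s\,\|\,\phi_s)=\cosh(\epsilon^2/s^2)-1\le\epsilon^4/s^4.$$
Even with the levels revealed, the mutual information between a uniformly chosen $u$ and the data is at most $\epsilon^4N_2$. Fano's inequality with $\epsilon=c\min(1,(d/N_2)^{1/4})$ gives error at least $\epsilon/2$ with probability at least $1/4$.

The larger of the two bounds proves the theorem. ∎

### D.2 Proof of Theorem 4.5

We use the simplest Skorokhod embedding. Let $(B_t)$ be a standard Brownian motion, and let $\tau$ be its exit time from $(-\epsilon,\epsilon)$, where $\epsilon\le1$. By symmetry, $B_\tau$ is uniform on $\{\pm\epsilon\}$ and independent of $\tau$. Set
$$\sigma^2=4-\min(\tau,3),\qquad X=B_{\tau+\sigma^2}.$$
By the strong Markov property, $X$ is a sample from the blind Gaussian model with $\mathcal D=\frac12(\delta_\epsilon+\delta_{-\epsilon})$ and a hidden level $\sigma\in[1,2]$.

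On the event $\tau\le3$, we have $X=B_4$. But $B_4$ is a sample from the model with $\mathcal D=\delta_0$ and $\sigma=2$.

In each time interval of length $\epsilon^2$, the motion exits with conditional probability bounded below. Hence $\mathbb P(\tau>3)\le Ce^{-c/\epsilon^2}$. For $\epsilon=c'/\sqrt{\log n}$ with $c'$ small, the laws of $n$ independent samples from the two models are within total variation distance $1/2$.

The two targets are at Wasserstein distance $\epsilon$. So every estimator errs by at least $\epsilon/2$ with probability at least $1/4$ in one of the two models. If it is the model with random levels, some deterministic realization of those levels has failure probability at least $1/4$. ∎
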